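# Robust saddle point traps for the nonmonotone variable metric Barzilai-Borwein method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo, Xu, Zhu and Zhang proved that the limit points of their nonmonotone variable metric Barzilai-Borwein method are stationary whenever the scaling matrices and their inverses are bounded. We show that this cannot be upgraded to second-order stationarity, even for generic smooth objectives and starting points. Suppose that the Hessian at a nondegenerate saddle point has a positive eigenvalue below the midpoint of its spectrum, and that this eigenvalue and the largest one lie strictly between the steplength safeguards. If the line search uses its memory, then some periodic sequence of scaling matrices, fixed in advance and arbitrarily close to the identity, makes the saddle attract an open set of starting points. The attraction survives all sufficiently small perturbations of the objective and of the matrices. If closeness to the identity is not required, one eigenvalue between the safeguards suffices, also for the monotone line search. Conversely, robust attraction to a nondegenerate saddle is impossible when the differences of consecutive matrices tend to zero.

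**Keywords:** variable metric; Barzilai-Borwein method; nonmonotone line search; saddle point

**Mathematics Subject Classification:** 65K10, 90C26, 90C30

## 1. Introduction

This paper concerns the points that a scaled gradient method can reach on the problem

$$\min_{x\in\mathbb R^n}\ \phi(x)=f(x)+h(x),\tag{1.1}$$

where $f$ is smooth and possibly nonconvex, and $h$ is convex.

Barzilai and Borwein (BB) [2] chose the steplength from a secant condition. Their rule is usually combined with the nonmonotone line search of Grippo et al. [3], as Huang and Liu [5] did for (1.1). Guo et al. [1] added scaling matrices $D_k$ and the averaged reference value of Amini et al. [4]. Assuming only that the eigenvalues of $D_k$ stay in a compact positive interval, they showed that limit points are stationary [1, Theorem 3.1]. Their experiments impose more: the eigenvalues lie in $[1/\mu_k,\mu_k]$ with $\mu_k=\sqrt{1+1/k^2}$. Stabilizing conditions of this kind come from the convex theory [6–8].

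For many first-order methods, stationarity has been strengthened to avoidance of strict saddle points from almost every start. Lee et al. [9, 10] proved this for gradient descent, mirror descent and cyclic block coordinate descent with short steps. Longer steps were treated in [11], and prescribed varying steps in [12, 13]. Muşat and Boumal [14] obtained avoidance for a stabilized Armijo search. Antonakopoulos et al. [15] obtained it for AdaGrad, including its diagonal and full-matrix versions. In the opposite direction, an open set can be collapsed onto a saddle in one gradient step, but this failure disappears when the steplength is perturbed [14, Remarks 6 and 12].

We show that the method of [1] can converge to a saddle in a way that small perturbations do not remove. We call a nondegenerate stationary point a *robust trap* if it attracts an open set of starting points for all nearby objectives in the $C^2$ norm. With $h=0$, and with $\alpha_{\min},\alpha_{\max}$ denoting the BB safeguards, the results are as follows.

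- **Matrices near the identity (Theorem 3.1).** Let the line search use its memory. Suppose that the Hessian has an eigenvalue $\nu$ with $\alpha_{\min}<\nu<(\nu_{\min}+\nu_{\max})/2$, where $\nu_{\min}$ and $\nu_{\max}<\alpha_{\max}$ are its extreme eigenvalues. Then the point is a robust trap for periodic matrices arbitrarily close to $I$, whatever its Morse index.
- **General saddles (Theorem 3.2).** If the Hessian has any eigenvalue in $(\alpha_{\min},\alpha_{\max})$, the point is a robust trap for a sequence of period at most $4n-3$. This holds for all line search parameters.
- **Sharpness (Theorem 3.3 and Corollary 3.1).** No nondegenerate saddle is a robust trap if $D_k$ and $D_k^{-1}$ are bounded and $D_{k+1}-D_k\to0$. For $n\ge4$ and a parameter range containing the values used in [1], nonincreasing bounds $\mu_k$ therefore exclude robust saddle traps exactly when $\mu_k\to1$, even if only diagonal matrices are allowed.

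Our matrices depend on the Hessian at the saddle, but they are fixed before the run and never observe the iterates. To our knowledge, robust traps of this kind have not been reported.

Several ingredients have precedents. Knyazev and Lashuk [16] constructed unfavorable variable preconditioners for conjugate gradients. Self-similar orbits are a classical source of counterexamples; see Mascarenhas [17]. Li et al. [18] found open sets of convex quadratics on which BB is not superlinear. Pole assignment by periodic gains is known in control theory [19]. Lemma 3.4 uses a device from the work of Mañé and of Bochi and Viana [20], in which small perturbations move one direction into a more strongly expanded one. Here these ideas have to be realized with the steplengths that the BB formula itself produces, and every step has to pass the line search.

Section 2 states the method and its quadratic model. Section 3 contains the proofs. Section 4 gives an explicit planar example with two diagonal matrices, and Section 5 concludes.

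We write $\|x\|_D^2=x^TDx$, and $M_{[a,b]}$ for the symmetric matrices with spectrum in $[a,b]$. The line spanned by $x\ne0$ is $[x]$. We set $\|\psi\|_{C^2}=\sup_x\max\{|\psi(x)|,\|\nabla\psi(x)\|,\|\nabla^2\psi(x)\|\}$.

## 2. The method and its quadratic model

Let $n\ge2$, $h=0$ and $f\in C^2(\mathbb R^n)$. Fix $\eta\in[0,1]$, an integer $M\ge1$, numbers $\gamma,\rho\in(0,1)$, safeguards $0<\alpha_{\min}<\alpha_{\max}$, and any $\alpha_0\in[\alpha_{\min},\alpha_{\max}]$. With backtracking factor $\rho$, the method of [1] reads as follows.

**Algorithm 1.** Choose $x_0$ and symmetric positive definite matrices $D_0,D_1,\dots$. For $k=0,1,\dots$:

*Step 1.* Put $d_k=-\alpha_k^{-1}D_k^{-1}\nabla f(x_k)$. Stop if $d_k=0$.

*Step 2.* Let $\lambda_k$ be the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ such that

$$f(x_k+\lambda d_k)\le R_k-\tfrac\gamma2\lambda\alpha_k\|d_k\|_{D_k}^2,\tag{2.1}$$

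where $R_k=\eta\max_{0\le j\le\min\{k,M-1\}}f(x_{k-j})+(1-\eta)f(x_k)$.

*Step 3.* Put $x_{k+1}=x_k+\lambda_kd_k$. Let $\alpha_{k+1}$ be the projection onto $[\alpha_{\min},\alpha_{\max}]$ of

$$\frac{(x_{k+1}-x_k)^T(\nabla f(x_{k+1})-\nabla f(x_k))}{\|x_{k+1}-x_k\|^2}.\tag{2.2}$$

A run that stops is extended as a constant sequence. Note that $\alpha_k\|d_k\|_{D_k}^2=-\nabla f(x_k)^Td_k$, and that the maximum in $R_k$ is nonincreasing in $k$. We say that the line search *uses its memory* if $\eta>0$ and $M\ge2$.

Let $x^*$ be a stationary point with $H=\nabla^2f(x^*)$ nonsingular. We call it a *saddle* if $H$ has a negative eigenvalue. If $\|\tilde f-f\|_{C^2}$ is small, then $\tilde f$ has exactly one stationary point $\tilde x^*$ in a fixed small ball about $x^*$. Its Hessian has the same inertia as $H$, and $\|\tilde x^*-x^*\|=O(\|\tilde f-f\|_{C^2})$.

**Definition 2.1.** The point $x^*$ is a *robust trap* for $\{D_k\}$ if there are a nonempty open set $U$ and a number $\theta>0$ with the following property. Whenever $x_0\in U$ and $\|\tilde f-f\|_{C^2}<\theta$, Algorithm 1 applied to $\tilde f$ converges to $\tilde x^*$.

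We now introduce the model. Put

$$q(z)=\tfrac12z^THz,\qquad K(s)=\frac{s^THs}{\|s\|^2}.$$

Let $P_0,\dots,P_{p-1}$ be symmetric positive definite matrices. They play the role of $D_k^{-1}$. A *model orbit* is a sequence satisfying

$$s_k=-\beta_k^{-1}P_kHz_k,\qquad z_{k+1}=z_k+s_k,\qquad\beta_{k+1}=K(s_k).\tag{2.3}$$

It is *admissible* if all $z_k\ne0$, all $\beta_k\in(\alpha_{\min},\alpha_{\max})$, and each step satisfies one of the following conditions:

- **(A1)** $q(z_{k+1})<q(z_k)+\frac\gamma2z_k^THs_k$;
- **(A2)** $M\ge2$, $k\ge1$, and $q(z_{k+1})<\eta q(z_{k-1})+(1-\eta)q(z_k)+\frac\gamma2z_k^THs_k$.

Expanding $q$ shows that (A1) is equivalent to

$$\frac{s_k^THs_k}{-z_k^THs_k}=\frac{\beta_{k+1}}{\beta_k}\cdot\frac{\|s_k\|^2}{s_k^TP_k^{-1}s_k}<2-\gamma.\tag{2.4}$$

Both (2.3) and admissibility are invariant under multiplication of $z_0$ by a nonzero scalar. Thus, near an admissible orbit, there is a smooth *return map* $([z_0],\beta_0)\mapsto([z_p],\beta_p)$. First-order variations $(\xi_k,\dot\beta_k)$ of $(z_k,\beta_k)$ obey

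$$\xi_{k+1}=(I-\beta_k^{-1}P_kH)\xi_k-\frac{\dot\beta_k}{\beta_k}s_k,\qquad\dot\beta_{k+1}=\nabla K(s_k)^T(\xi_{k+1}-\xi_k),\tag{2.5}$$

where $\nabla K(s)=2(Hs-K(s)s)/\|s\|^2$.

Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $H$, with eigenvalues $\nu_1,\dots,\nu_n$ in any order. Two consequences of (2.5) will be used repeatedly.

- **(F1)** If $s_k$ is an eigenvector of $H$, then $\dot\beta_{k+1}=0$ for every variation.
- **(F2)** Suppose that the orbit is orthogonal to $e_j$ and that $P_ke_j=e_j$ for all $k$. Then the variation starting from $(e_j,0)$ has $\dot\beta_k=0$ and $\xi_{k+1}=(1-\nu_j/\beta_k)\xi_k$ for all $k$.

In the constructions, $\nu_1\in(\alpha_{\min},\alpha_{\max})$. Dividing $f,\alpha_0,\alpha_{\min},\alpha_{\max}$ by $\nu_1$ does not change the iterates, so we take $\nu_1=1$ when working with the following notion.

**Definition 2.2.** A *block* is a list $P_0,\dots,P_{p-1}$ whose model orbit from $(e_1,1)$ is admissible, has $s_{p-1}$ parallel to $e_1$, and ends at $(\sigma e_1,1)$ with $0<|\sigma|<1$.

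Use the chart $y\mapsto[e_1+y]$ with $y\in e_1^\perp$. By (F1), the derivative of the return map of a block takes values in the subspace $\{\dot\beta=0\}$. Its restriction to this subspace is a linear map $J$ of $e_1^\perp$, which we call the *multiplier*. A concatenation of blocks is a block, and its multiplier is the composition of their multipliers.

## 3. Convergence analysis

We first transfer attraction from the model to the algorithm.

**Lemma 3.1.** *Suppose that an admissible model orbit satisfies $z_p=\sigma z_0$ and $\beta_p=\beta_0$, with $0<|\sigma|<1$. Suppose that the derivative of its return map at $([z_0],\beta_0)$ has spectral radius less than one. Then there are a neighborhood $V$ of $([z_0],\beta_0)$ and numbers $r,\theta>0$ for which the following holds.*

*Apply Algorithm 1 to $\tilde f$ with $\|\tilde f-f\|_{C^2}<\theta$. Assume that, for some $k$,*

$$0<\|x_k-\tilde x^*\|<r,\qquad([x_k-\tilde x^*],\alpha_k)\in V,\qquad\|D_{k+i}-P_{i\bmod p}^{-1}\|<\theta\quad(i\ge0).$$

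*Then all steps from iteration $k$ on have $\lambda=1$, the safeguards are inactive, and the iterates converge R-linearly to $\tilde x^*$.*

*Proof.* In a chart, choose a norm in which the derivative has norm less than one. The return map sends every sufficiently small closed ball $V$ about the fixed point into its interior. Take $V$ so small that every model orbit starting in $V$ is admissible and satisfies $\|z_p\|<\bar\sigma\|z_0\|$, for a fixed $\bar\sigma<1$.

Let $\zeta>0$. If $\theta$ is small, then $\|\nabla^2\tilde f-H\|\le\zeta$ on a ball about $\tilde x^*$ whose radius does not depend on $\tilde f$. On this ball,

$$\|\nabla\tilde f(\tilde x^*+z)-Hz\|\le\zeta\|z\|,\qquad|\tilde f(\tilde x^*+z)-\tilde f(\tilde x^*)-q(z)|\le\tfrac\zeta2\|z\|^2.$$

Also, (2.2) differs from $K(x_{k+1}-x_k)$ by at most $\zeta$.

Consider $p$ steps with $\lambda=1$ from $x_k$. They remain in the ball if $r$ is small. After translation by $\tilde x^*$ and division by $\|x_k-\tilde x^*\|$, they approach the corresponding model orbit as $\zeta,\theta\to0$, uniformly over the compact set $V$. Hence, for small $\zeta$ and $\theta$:

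- the quotients (2.2) lie in $(\alpha_{\min},\alpha_{\max})$;
- the relevant strict inequality, (A1) or (A2), holds with the values and gradients of $\tilde f$;
- the final state belongs to $V$, and $0<\|x_{k+p}-\tilde x^*\|\le\bar\sigma\|x_k-\tilde x^*\|$.

We always have $R_j\ge\tilde f(x_j)$. If $M\ge2$ and $j\ge1$, we also have $R_j\ge\eta\tilde f(x_{j-1})+(1-\eta)\tilde f(x_j)$. So (2.1) accepts all $p$ steps. Induction over the periods finishes the proof. □

**Lemma 3.2.** *Let $P_0,\dots,P_{p-1}$ be a block with multiplier zero. Let $a\in(0,1)$ satisfy $a\rho^i\ne\alpha_0$ for all $i\ge0$. Then $x^*$ is a robust trap for the periodic repetition of*

$$a^{-1}I,\ P_0^{-1},\ \dots,\ P_{p-1}^{-1}.$$

*It remains so under all sufficiently small perturbations of the $D_k$, uniform in $k$ and not necessarily periodic.*

*Proof.* The single matrix $aI$ is a block, because the ratio in (2.4) equals $a$. So $P_0,\dots,P_{p-1},aI$ is a block with multiplier zero. The derivative of its return map takes values in $\{\dot\beta=0\}$ and vanishes there. Its square is therefore zero, and Lemma 3.1 applies. It remains to check the entry condition at $k=1$.

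Take $r'>0$ small and let $U$ be a ball about $x^*+r'e_1$. Choose its radius and $\theta$ small compared with $r'$. Then $(x_0-\tilde x^*)/r'$ and $\nabla\tilde f(x_0)/r'$ are as close to $e_1$ as we wish. Whichever $\lambda_0=\rho^i$ is selected, $(x_1-\tilde x^*)/r'$ is close to $(1-a\rho^i/\alpha_0)e_1$ and $\alpha_1$ is close to $1$, uniformly in $i$. The numbers $1-a\rho^i/\alpha_0$ are bounded and bounded away from zero. The entry condition follows. □

We now build blocks with multiplier zero. On a plane spanned by two of the eigenvectors $e_j$, write

$$S(a,b)=\begin{pmatrix}a&b\\b&a\end{pmatrix}.$$

The first block sends the orbit toward a stiffer eigenvector and back.

**Lemma 3.3.** *Let $\nu_2=\Lambda$ with $\alpha_{\min}<1<\Lambda<\alpha_{\max}$. Suppose that the line search uses its memory, or that $\Lambda<(2-\gamma)^2$. Then there are blocks of six matrices, arbitrarily close to $I$, such that:*

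*(i) each matrix has the form $S(\cdot,\cdot)$ on $E=\operatorname{span}(e_1,e_2)$ and is the identity on $E^\perp$;*

*(ii) the multiplier is diagonal in the basis $e_2,\dots,e_n$, and $Je_j=0$ whenever $\nu_j\in\{1,\Lambda\}$.*

*Proof.* Choose $\bar\beta\ne(1+\Lambda)/2$ with $\max\{1,\Lambda/(2-\gamma)\}<\bar\beta<\Lambda$. If $\Lambda<(2-\gamma)^2$, require also $\bar\beta<2-\gamma$. Define $w=(w_1,w_2)\in E$ and $\kappa\ne0$ by

$$Hw=\Big(\sqrt{\Lambda-\bar\beta},\ \sqrt{\bar\beta-1}\Big),\qquad\kappa=1-\Lambda/\bar\beta.$$

Then $K(Hw)=\bar\beta$. For small $b>0$, let $a$ be the root near $1$ of

$$(\Lambda-a)(1-a)=b^2,\tag{3.1}$$

and put $c=-b\Lambda/a$ and $c'=-b/(\Lambda-a)$.

We prescribe the orbit up to scale. Step $k$ sends $u_k$ to $u_k'$, which is a nonzero multiple of $u_{k+1}$ (with $u_6=e_1$).

| $k$ | $u_k$ | $u_k'$ | $\lim_{b\to0}\beta_k$ |
|---|---|---|---|
| 0 | $(1,0)$ | $bw$ | $1$ |
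| 1 | $w$ | $(1-\Lambda)w_2\,(\kappa c,1)$ | $1$ |
| 2 | $(\kappa c,1)$ | $\kappa\,(c,1)$ | $\bar\beta$ |
| 3 | $(c,1)$ | $c\,(1,c')$ | $\Lambda$ |
| 4 | $(1,c')$ | $(1-1/\Lambda)\,(1,0)$ | $\Lambda$ |
| 5 | $(1,0)$ | $b\,(1,0)$ | $1$ |

Here $\beta_0=1$ and $\beta_{k+1}=K(u_k-u_k')\in[1,\Lambda]$. Steps 2 and 3 are parallel to $e_2$, so $\beta_3=\beta_4=\Lambda$ exactly. Step 5 is parallel to $e_1$. The orbit ends at $(\sigma e_1,1)$ with $0\ne\sigma=O(b^3)$.

To realize the table we need

$$P_kHu_k=\beta_k(u_k-u_k').\tag{3.2}$$

In every row, $Hu_k$ and $\beta_k(u_k-u_k')$ have the same limit $g$ as $b\to0$, namely $e_1$, $Hw$ or $\Lambda e_2$. In each case $|g_1|\ne|g_2|$, so the linear map $(a_0,b_0)\mapsto S(a_0,b_0)g$ is invertible. For small $b$, equation (3.2) therefore has a unique solution of the form (i), and $P_k\to I$.

The six ratios in (2.4) tend to

$$1,\quad\bar\beta,\quad\Lambda/\bar\beta,\quad1,\quad1/\Lambda,\quad1.$$

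So (A1) holds for small $b$, except possibly at step 1, where it holds if $\bar\beta<2-\gamma$. Otherwise the line search uses its memory. Since $q(z_0)=1/2$ and $z_1,z_2=O(b)$, condition (A2) then holds at step 1. We have obtained a block.

By (F2), $Je_j$ is a multiple of $e_j$ for $j\ge3$. It vanishes if $\nu_j$ equals $\beta_0=1$ or $\beta_3=\Lambda$.

It remains to show that $Je_2=0$. Equation (3.1) gives $1-cc'=a-b^2/a$. Hence the solution of (3.2) in row 3 is exactly $S(a,b)$. On $E$,

$$A:=I-\Lambda^{-1}P_3H=\begin{pmatrix}1-a/\Lambda&-b\\-b/\Lambda&1-a\end{pmatrix},$$

and $\det A=0$ by (3.1). Since $Az_3=z_4\ne0$, the range of $A$ is $[z_4]$.

The variation starting from $(e_2,0)$ stays in $E$. By (F1), $\dot\beta_3=\dot\beta_4=0$, and so $\xi_4=A\xi_3\in[z_4]$. The variation of $([z_4],\beta_4)$ is thus zero, which gives $Je_2=0$. □

A direction of negative curvature is expanded by every unscaled step. The next block moves it into a direction that Lemma 3.3 annihilates.

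**Lemma 3.4.** *Let $i,j\ge2$, with $\nu_i=\Lambda$ and $0<|1-\nu_j|<\Lambda-1$. For every small $\varepsilon>0$ there is a block of $O(\log(1/\varepsilon))$ matrices, each within $\varepsilon$ of $I$, such that*

$$Je_j\in[e_i],\qquad Je_l\in[e_l]\quad(l\ne1,i,j).$$

*Each matrix has the form $S(1,\cdot)$ on $\operatorname{span}(e_i,e_j)$ and is scalar on the orthogonal complement.*

*Proof.* Since $H$ is nonsingular, $\nu_j\ne0$. For an integer $m\ge1$, define $b>0$ and $b'\in\{b,-b\}$ by

$$bb'=-\frac{(1-\nu_j)^{m+2}}{\Lambda\nu_j(1-\Lambda)^m}.\tag{3.3}$$

Then $b\to0$ geometrically as $m\to\infty$. On $\operatorname{span}(e_i,e_j)$ use $S(1,b)$, then $m$ copies of $I$, and then $S(1,b')$. On the complement use $(1-b)I$ throughout.

The model orbit is $z_k=b^ke_1$, $\beta_k=1$. The ratio in (2.4) equals $1-b$, so this is a block. By (F1), variations with $\dot\beta_0=0$ obey $\xi_{k+1}=(I-P_kH)\xi_k$. This proves the assertion about $e_l$. In the coordinates $(e_i,e_j)$,

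$$I-S(1,b)H=\begin{pmatrix}1-\Lambda&-b\nu_j\\-b\Lambda&1-\nu_j\end{pmatrix}.$$

After $m+1$ steps, $e_j$ has become $\big(-b\nu_j(1-\Lambda)^m,\ (1-\nu_j)^{m+1}\big)$. After the last step, its second coordinate is

$$bb'\Lambda\nu_j(1-\Lambda)^m+(1-\nu_j)^{m+2},$$

which is zero by (3.3). □

**Theorem 3.1.** *Let $x^*$ be a nondegenerate stationary point of $f\in C^2(\mathbb R^n)$. Let $\nu_{\min},\nu_{\max}$ be the extreme eigenvalues of its Hessian, and suppose that some eigenvalue $\nu$ satisfies*

$$\alpha_{\min}<\nu<\frac{\nu_{\min}+\nu_{\max}}2,\qquad\nu_{\max}<\alpha_{\max}.\tag{3.4}$$

*Suppose that the line search uses its memory, or that $\nu_{\max}<(2-\gamma)^2\nu$. Then, for every $\mu>1$, the point $x^*$ is a robust trap for a periodic sequence $D_k\in M_{[1/\mu,\mu]}$.*

*For a fixed Hessian, the period is $O(\log\frac1{\mu-1})$ as $\mu\downarrow1$. Trapped runs converge R-linearly and have $\lambda_k=1$ for all $k\ge1$. The trap persists under sufficiently small uniform perturbations of the $D_k$.*

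*Proof.* Normalize $\nu=\nu_1=1$ and let $\nu_2=\Lambda=\nu_{\max}$. Put $\mathcal J=\{j:\nu_j\notin\{1,\Lambda\}\}$. For $j\in\mathcal J$, condition (3.4) gives $2-\Lambda<\nu_j<\Lambda$, and hence $0<|1-\nu_j|<\Lambda-1$.

Begin with the block of Lemma 3.3. The range of its multiplier lies in $\operatorname{span}\{e_j:j\in\mathcal J\}$. Choose $j\in\mathcal J$. Append the block of Lemma 3.4 with $i=2$, followed by the block of Lemma 3.3. The first sends $e_j$ into $[e_2]$, and the second annihilates $e_2$. Both preserve $[e_l]$ for $l\in\mathcal J\setminus\{j\}$. The range of the total multiplier now lies in $\operatorname{span}\{e_l:l\in\mathcal J\setminus\{j\}\}$.

Treating the remaining indices in the same way gives a block with multiplier zero. All its matrices can be taken in $M_{[1/\mu,\mu]}$, a set closed under inversion, and its length has the stated order. Apply Lemma 3.2 with $a\in(1/\mu,1)$. □

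Without the requirement $D_k\approx I$, the midpoint condition can be dropped. We use the one-step delay in the BB rule: a very short step registers the error, and the next steplength cancels it.

**Lemma 3.5.** *For every $j\ge2$ there is a block of length at most four whose steps all satisfy (A1) and whose multiplier is diagonal with $Je_j=0$.*

*Proof.* If $\nu_j>0$, use the single matrix with $Pe_j=e_j/\nu_j$ and $P=\frac12I$ on $e_j^\perp$.

Let $\nu_j=-\delta<0$. We work in the coordinates $(e_1,e_j)$ and use the identity on the complement, where (F2) applies. For small $\kappa,\tau>0$, prescribe

$$z_0=(1,0),\quad z_1=(\tfrac23,\kappa),\quad z_2=z_1+\tau(z_1-z_0),\quad z_3=(\tfrac13,0),\quad z_4=(\tfrac16,0).$$

Put $s_k=z_{k+1}-z_k$, $g_k=Hz_k$, $\beta_0=1$ and $\beta_{k+1}=K(s_k)$. For small $\kappa,\tau$ we have $g_k^Ts_k<0$. As $\kappa,\tau\to0$, every $\beta_k$ tends to $1$, and the ratios on the left of (2.4) tend to $\frac13,0,\frac12,\frac12$. Fix $\kappa$ so small that, for all small $\tau$, these ratios are below $\frac34$ and the $\beta_k$ lie strictly between the safeguards.

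Write $(y_1,y_2)^\perp=(-y_2,y_1)$. For any $c_k>0$, the matrix

$$Q_k=\frac{s_ks_k^T}{-g_k^Ts_k}+c_k\,g_k^\perp(g_k^\perp)^T$$

is positive definite and satisfies $Q_kg_k=-s_k$. So the matrices $P_k=\beta_kQ_k$ form a block for every choice of the $c_k$.

Consider the variation starting from $(e_j,0)$. Put $\omega_k=\det(z_k,\xi_k)$ and $\Delta_k=\det(I-Q_kH)$. We have $\omega_0=1$, and we need $\omega_4=0$. Since $\nabla K(s)^Ts=0$ and $(g_k^\perp)^TH\xi_k=-\delta\omega_k$, equation (2.5) gives

$$\omega_{k+1}=\Delta_k\omega_k-\det(z_k,z_{k+1})\frac{\dot\beta_k}{\beta_k},\qquad\dot\beta_{k+1}=c_k\delta\,\omega_k\,\nabla K(s_k)^Tg_k^\perp.\tag{3.5}$$

At $c_k=0$, the number $\Delta_k$ equals one minus the ratio on the left of (2.4). Fix $c_0,c_2>0$ so small that $\Delta_0>0$ and $\bar\Delta_2:=\lim_{\tau\to0}\Delta_2>0$. Fix any $c_3>0$, and set $c_1=\tau c$ with $c>0$.

Because $s_1=\tau s_0$, we have $Q_1=O(\tau)$, $\det(z_1,z_2)=O(\tau)$, $\beta_2=\beta_1$ and $\nabla K(s_1)=\tau^{-1}\nabla K(s_0)$. Thus (3.5) yields

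$$\lim_{\tau\to0}\omega_3=\Delta_0(\bar\Delta_2-c\,\Gamma),\qquad\Gamma=\frac\delta{\beta_1}\det(z_1,z_3)\,\nabla K(s_0)^Tg_1^\perp.$$

Here $\det(z_1,z_3)=-\kappa/3<0$, and direct differentiation gives

$$\nabla K(s_0)^Tg_1^\perp=\frac{2(1+\delta)\kappa}{3\|s_0\|^4}\,s_0^Tg_1<0.$$

So $\Gamma>0$. Choose two positive values of $c$ at which the limit has opposite signs, and then fix $\tau$ small. By the intermediate value theorem, $\omega_3=0$ for some $c>0$. Since $\det(z_3,z_4)=0$, (3.5) gives $\omega_4=0$. □

**Theorem 3.2.** *Let $x^*$ be a nondegenerate stationary point of $f\in C^2(\mathbb R^n)$ whose Hessian has an eigenvalue in $(\alpha_{\min},\alpha_{\max})$. For all $\eta,M,\gamma,\rho$, the point $x^*$ is a robust trap for a sequence of positive definite matrices of period at most $4n-3$.*

*Proof.* Concatenate the blocks of Lemma 3.5 for $j=2,\dots,n$. The product of their diagonal multipliers is zero, so Lemma 3.2 applies. □

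If $H$ has no positive eigenvalue, then $x^*$ is a strict local maximizer. A run can converge to it only by landing on it, since otherwise the maximum in $R_k$ would fall below $f(x^*)$. Thus, apart from the safeguards, Theorem 3.2 covers every nondegenerate point that a nonterminating run could approach.

**Remark 3.1.** These traps also occur for (1.1) whenever $h$ is affine near $x^*$. An example is the nonnegativity constraint at a point with positive coordinates. Near such a point the proximal direction of [1] is $-\alpha_k^{-1}D_k^{-1}\nabla\phi(x_k)$, and an affine term does not change (2.2).

We next show that the matrices have to keep oscillating.

**Theorem 3.3.** *Suppose that $D_k\in M_{[\mu_{\min},\mu_{\max}]}$ with $\mu_{\min}>0$, and that $\|D_{k+1}-D_k\|\to0$. Then no nondegenerate saddle of a function $f\in C^2(\mathbb R^n)$ is a robust trap for $\{D_k\}$.*

*Proof.* Suppose that $U$ and $\theta$ are as in Definition 2.1, and fix $x_0\in U$.

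*Reduction to a run that does not stop.* Suppose that the run stops at $x_N$. Add to $f$ a smooth function $\psi$ of small $C^2$ norm, with $\psi(x_N)=0$ and $\nabla\psi(x_N)\ne0$, that vanishes near all other points evaluated so far. The earlier iterates differ from $x_N$, because they are not stationary. So the run is unchanged up to $x_N$ and now continues.

Repeat this whenever the run stops, using perturbations whose norms sum to less than $\theta/2$. Each initial segment of the run is eventually left unchanged, so the resulting function has a run that never stops. Rename this function $f$, and translate so that its saddle is $0$ and $f(0)=0$. Put $H=\nabla^2f(0)$. Then $0\ne x_k\to0$, and the trap property holds for further perturbations of norm below $\theta/2$.

*A perturbation that preserves the past.* For infinitely many $k$, the number $r_k=\|x_k\|$ satisfies $r_k\le1$ and $r_k\le\|x_j\|$ for all $j\le k$. Pass to a subsequence of these indices along which $D_k\to D$. Then $D_{k+i}\to D$ for every fixed $i$.

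Choose $e$ and $\delta>0$ with $He=-\delta De$ and $\|e\|_D=1$, and put $v(y)=e^TDy$. After passing to a further subsequence and possibly changing the sign of $e$, we have $v(x_k)\le0$. Define

$$\chi(y)=\varphi(\|y-\kappa e\|_D^2),$$

where $\varphi$ is smooth, $\varphi'<0$ on $[0,4\kappa^2)$, and $\varphi=0$ on $[4\kappa^2,\infty)$. Take $\kappa>0$ so small that $\chi$ is supported in the open unit ball. Scale $\varphi$ so that $\|\chi\|_{C^2}<\theta/2$. Put

$$f_k(x)=f(x)+r_k^2\chi(x/r_k),$$

so that $\|f_k-f\|_{C^2}<\theta/2$.

The added term vanishes near $x_0,\dots,x_k$. It is nonnegative, so rejected trial points remain rejected. Hence the run on $f_k$ agrees with the original one up to $x_k$. Denote its iterate number $k+i$ by $r_ky_i^k$.

*Passing to the limit.* The functions $F_k(y)=r_k^{-2}f_k(r_ky)$ converge to $F=q+\chi$ in $C^2$ on bounded sets. We have $\|y_0^k\|=1$ and

$$y_{i+1}^k=y_i^k-t_i^kD_{k+i}^{-1}\nabla F_k(y_i^k),\qquad0<t_i^k\le1/\alpha_{\min},$$

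where we take $t_i^k=1/\alpha_{\min}$ if the run has stopped. By induction on $i$, the point $y_i^k$ and its trial points stay bounded as $k\to\infty$.

For fixed $i$ and large $k$, we have $\|\nabla^2F_k\|\le L:=\|H\|+\theta$ on a ball containing these points. By the descent lemma, (2.1) then accepts every trial value $\lambda\le\alpha_{\min}\mu_{\min}/L$. So $t_i^k\ge\underline t$ for a constant $\underline t>0$ independent of $i$.

A diagonal subsequence gives limits $y_i$ and $t_i\ge\underline t$ such that $v(y_0)\le0$ and

$$y_{i+1}=y_i-t_iD^{-1}\nabla F(y_i),\tag{3.6}$$

$$F(y_{i+1})\le\max_{0\le j<M}F(y_{i-j})-\frac{\gamma\underline t}{2\mu_{\max}}\|\nabla F(y_i)\|^2\qquad(i\ge M-1).\tag{3.7}$$

*Escape.* On the half-space $\{v\le0\}$,

$$e^T\nabla F(y)=-\delta v(y)+2\varphi'(\|y-\kappa e\|_D^2)\,(v(y)-\kappa)\ge0.$$

By (3.6), $v(y_{i+1})=v(y_i)-t_ie^T\nabla F(y_i)$. Hence every $y_i$ lies in this half-space.

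The displayed inequality is strict where $\|y-\kappa e\|_D<2\kappa$, a region containing $0$. Outside that region, $\nabla F(y)=Hy\ne0$. Since $\|\nabla F(y)\|\to\infty$ as $\|y\|\to\infty$, the gradient is bounded away from zero on the half-space. Now (3.7) gives $F(y_i)\to-\infty$.

The saddle of $f_k$ has norm at most $r_k$, because $f_k=f$ outside that ball. Its value is therefore at least $-Cr_k^2$, with $C$ independent of $k$. Choose $M$ consecutive indices $i$ with $F(y_i)<-C-2$. For large $k$, the corresponding values of $f_k$ are below $-(C+1)r_k^2$. By (2.1), so are all later values. The run on $f_k$ cannot converge to its saddle, which is a contradiction. □

**Remark 3.2.** The proof also applies when $D_k$ is computed from $k$ and $x_0,\dots,x_k$, provided that $D_k\in M_{[1/\mu_k,\mu_k]}$ for a fixed sequence $\mu_k\to1$. The perturbations leave the earlier matrices unchanged, and the later ones tend to $D=I$. For $h=0$, this covers the diagonal rule and the bounds $\mu_k=\sqrt{1+1/k^2}$ used in [1].

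**Corollary 3.1.** *Let $n\ge4$ and $\alpha_{\max}\ge3\alpha_{\min}$. Suppose that the line search uses its memory, or that $\gamma\le1/2$. For a nonincreasing sequence $\mu_k\ge1$, the following are equivalent:*

*(i) $\lim\mu_k>1$;*

*(ii) some nondegenerate saddle of a $C^2$ function is a robust trap for a sequence $D_k\in M_{[1/\mu_k,\mu_k]}$;*

*(iii) statement (ii) holds with periodic diagonal matrices and a coercive, real-analytic function with Lipschitz gradient.*

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 3.3. Assume (i). With $\mathbf e_1,\dots,\mathbf e_n$ the standard basis, put

$$e_{1,2}=\frac{\mathbf e_1\pm\mathbf e_2}{\sqrt2},\qquad e_{3,4}=\frac{\mathbf e_3\pm\mathbf e_4}{\sqrt2},\qquad e_j=\mathbf e_j\quad(j\ge5).$$

Choose $c\in(\alpha_{\min},\frac5{11}\alpha_{\max})$. Let $H$ have these eigenvectors, with eigenvalues $c\,(1,\frac{11}5,\frac{11}5,-\frac1{10},1,\dots,1)$. The function

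$$f(x)=\tfrac12x^THx+\frac{c\|x\|^4}{1+\|x\|^2}$$

has the required regularity and growth, and $\nabla^2f(0)=H$.

Lemma 3.3 applies because $\frac{11}5<(\frac32)^2$. Lemma 3.4 applies with $(i,j)=(3,4)$ because $\frac{11}{10}<\frac65$. Concatenate the blocks of Lemmas 3.3, 3.4 and 3.3. The first multiplier has range in $[e_4]$, the second sends $[e_4]$ into $[e_3]$, and the third annihilates $[e_3]$.

On either plane, $S(a,b)$ is $\operatorname{diag}(a+b,a-b)$ in the standard coordinates. So all the matrices are diagonal. They can be taken in $M_{[1/\mu,\mu]}$ with $\mu=\lim\mu_k$. Lemma 3.2 with $a\in(1/\mu,1)$ gives (iii). □

## 4. A numerical example

Two diagonal matrices can already create a trap in the plane. The following example can be checked in exact arithmetic. Let

$$H=\begin{pmatrix}-3&5\\5&-3\end{pmatrix},\qquad D_{2k}=\tfrac1{19}\operatorname{diag}(265,610),\qquad D_{2k+1}=\tfrac1{19}\operatorname{diag}(610,265).$$

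The eigenvalues of $H$ are $2$ and $-8$. Take $\alpha_0=1\in(\alpha_{\min},\alpha_{\max})$ and any $\eta,M,\gamma,\rho$.

From $z_0=(29,28)$ and $\beta_0=1$ we obtain

$$Hz_0=(53,61),\qquad s_0=-\tfrac{19}{10}(2,1),\qquad z_1=\tfrac9{10}(28,29),\qquad\beta_1=K(s_0)=1.$$

Condition (A1) holds, since $s_0^THs_0=18.05$ and $-z_0^THs_0=317.3$. Exchanging the coordinates preserves $H$ and exchanges the two scaling matrices. Therefore $z_2=0.81z_0$ and $\beta_2=1$. The return map is the square of the map $G$ that performs the first step and then exchanges the coordinates.

Use the coordinates $(29^2z^{(2)}/z^{(1)},\beta)$. The variation of the first coordinate at $z_0$ is $\omega=\det(z_0,\xi_0)$. We have

$$\Delta=\det(I-D_0^{-1}H)=\frac{205749}{161650},\qquad\det(z_0,z_1)=51.3.$$

By (2.5), $G$ sends $\omega$ to $-(\Delta\omega-51.3\,\dot\beta_0)/0.81$.

The slope $m$ of the step equals $1/2$, and its variation is $m\,\omega\det H/(53\cdot61)=-8\omega/3233$. Also $K=-3+10m/(1+m^2)$, which has derivative $24/5$ at $m=1/2$. The Jacobian of $G$ is thus

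$$\begin{pmatrix}-\dfrac{45722}{29097}&\dfrac{190}3\\[3mm]-\dfrac{192}{16165}&0\end{pmatrix}.$$

Its determinant is $2432/3233\approx0.752$ and its trace is about $-1.571$. Its eigenvalues are complex conjugates of modulus $\sqrt{2432/3233}<1$.

By Lemma 3.1, every saddle with Hessian $H$ is a robust trap for this alternating sequence. By Theorem 3.3, neither matrix produces a robust trap when used alone.

## 5. Conclusions

Under the matrix assumptions of [1], stationarity cannot be improved to generic second-order stationarity. Narrowing the fixed spectral interval around $1$ does not help: when the line search uses its memory, every nondegenerate saddle satisfying (3.4) can still be made a robust trap. In the setting of Corollary 3.1, the bounds exclude such traps exactly when they tend to $1$, and no rate of convergence is needed.

We have not estimated the size of the trapped set or of the tolerated perturbations, and both may be very small when $\mu$ is close to $1$. Theorem 3.3 excludes robust traps; it does not assert almost-everywhere avoidance for each fixed objective. It remains open whether the midpoint condition in (3.4) is necessary for matrices arbitrarily close to the identity.

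## References

1. X. Guo, C. Xu, Z. Zhu, B. Zhang, Nonmonotone variable metric Barzilai-Borwein method for composite minimization problem, *AIMS Math.*, **9** (2024), 16335–16353.
2. J. Barzilai, J. M. Borwein, Two-point step size gradient methods, *IMA J. Numer. Anal.*, **8** (1988), 141–148.
3. L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal.*, **23** (1986), 707–716.
4. K. Amini, M. Ahookhosh, H. Nosratipour, An inexact line search approach using modified nonmonotone strategy for unconstrained optimization, *Numer. Algorithms*, **66** (2014), 49–78.
5. Y. Huang, H. Liu, A Barzilai-Borwein type method for minimizing composite functions, *Numer. Algorithms*, **69** (2015), 819–838.
6. P. L. Combettes, B. C. Vũ, Variable metric forward-backward splitting with applications to monotone inclusions in duality, *Optimization*, **63** (2014), 1289–1318.
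7. S. Bonettini, M. Prato, New convergence results for the scaled gradient projection method, *Inverse Probl.*, **31** (2015), 095008.
8. S. Bonettini, I. Loris, F. Porta, M. Prato, Variable metric inexact line-search-based methods for nonsmooth optimization, *SIAM J. Optim.*, **26** (2016), 891–921.
9. J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht, Gradient descent converges to minimizers, arXiv:1602.04915.
10. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht, First-order methods almost always avoid saddle points, arXiv:1710.07406.
11. H. Schaeffer, S. G. McCalla, Extending the step-size restriction for gradient descent to avoid strict saddle points, arXiv:1908.01753.
12. I. Panageas, G. Piliouras, X. Wang, First-order methods almost always avoid saddle points: the case of vanishing step-sizes, arXiv:1906.07772.
13. A.-A. Muşat, N. Boumal, A non-autonomous center-stable set theorem for saddle avoidance in optimization, arXiv:2603.02782.
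14. A.-A. Muşat, N. Boumal, Gradient descent avoids strict saddles with a simple line-search method too, arXiv:2507.13804.
15. K. Antonakopoulos, P. Mertikopoulos, G. Piliouras, X. Wang, AdaGrad avoids saddle points, *Proceedings of the 39th International Conference on Machine Learning*, 2022.
16. A. V. Knyazev, I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning, arXiv:math/0605767.
17. W. F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, arXiv:1309.7922.
18. D. Li, X. Jiang, M. Hong, Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$, arXiv:2607.21579.
19. D. Aeyels, J. L. Willems, Pole assignment for linear time-invariant systems by periodic memoryless output feedback, *Automatica*, **28** (1992), 1159–1168.
20. J. Bochi, M. Viana, The Lyapunov exponents of generic volume-preserving and symplectic maps, *Ann. Math.*, **161** (2005), 1423–1485.
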